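# Optimal Probing Complexity for Tree Topology Discovery under the Monotonic Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriksson, Dasarathy, Barford and Nowak give a bound of $N((\ell+9)\log_2N+1)$ pairwise probes for recovering a balanced $\ell$-ary routing tree on $N$ hosts from similarities that satisfy their Monotonic Condition. We find the optimal leading constant and remove the balance assumption. Let $A=\frac{\ell-1}{2}N\log_\ell N$. For balanced trees, $A$ probes suffice deterministically, and $(1-o(1))A$ are necessary as the depth grows. For arbitrary trees with a known bound $\ell$ on the number of children, we give an always-correct randomized algorithm with $A+O(2^{\ell/2}N)$ expected probes. It returns a tree containing every true cluster, which determines the topology when all interior nodes have exactly $\ell$ children. Both terms are necessary: for $\ell\le2\log_2N$, every always-correct algorithm for this task needs $A+\Omega(2^{\ell/2}N)-O(\ell^2N)$ expected probes on some instance.

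## I. Introduction

Unicast tomography infers the routing tree from a source to $N$ hosts by measuring similarities, such as delay covariances, between pairs of hosts. Each similarity is expensive, so the basic question is how many are needed. The answer depends on what they reveal. Under a *margin* assumption, one can tell whether two shared paths have equal length. The weaker *Monotonic Condition* of [1] only says that a longer shared path gives a larger similarity. Equal lengths may give unrelated values, so a router with three or more children can imitate a deeper tree.

Theorem 3 of [1] treats this condition on balanced $\ell$-ary trees, with $N((\ell+9)\log_2N+1)$ probes. Put
$$A=\frac{\ell-1}{2}\,N\log_\ell N .$$
Assuming that $\ell$ is known and the Monotonic Condition holds exactly, we prove the following.

- Balanced trees can be recovered deterministically with $A$ probes (Theorem 1). This improves the leading term of [1] by a factor of 22 for $\ell=2$, and by more than $2\log_2\ell$ for every $\ell$. The constant $(\ell-1)/2$ is optimal for every $\ell$, even for randomized algorithms (Theorem 3).
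- For any tree with at most $\ell$ children per node, a tree containing all true clusters can be found with $A+O(2^{\ell/2}N)$ expected probes (Theorem 2). This is the main result.
- On that class, the term $2^{\ell/2}N$ has the right order for large $\ell\le2\log_2N$. Beyond this range, $\Theta(N^2)$ probes are needed (Theorem 4 and Corollary 1).

With a known margin, $A$ expected probes suffice on every such tree. Dropping the margin therefore leaves the leading term unchanged for fixed $\ell$, but adds a cost per host that is exponential in $\ell$.

Section II reviews earlier work and Section III fixes the model. Sections IV and V give the algorithms, Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the appendix.

## II. Related Work

The closest work is [1]. Besides the bound above, it gives $N((\frac{\ell+1}2-\frac1\ell)\log_\ell N+1)$ probes for balanced trees with a margin. This improved the $\ell N\log_\ell N$ bound for the sequential method of Ni et al. [2].

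On binary trees, three monotone similarities reveal the shape of a triple of hosts. This leads to $3N\log_{3/2}N$ similarities in [3]. The insertion method of Pearl and Tarsi, as analyzed by Emamjomeh-Zadeh and Kempe [4], uses $N\log_2N$ triple queries.

For larger degrees, the order $\Theta(\ell N\log_\ell N)$ is known for triple queries that report unresolved triples [5] and for additive distances [6]–[9]. These oracles recognize ties, which monotone similarities do not. Theorem 4 shows that those upper bounds cannot carry over to our setting.

Bastide and Groenland [10] prove a randomized lower bound of $\frac1{11}\ell N\log_\ell N$ distance queries for labeling a deep balanced tree. They also reconstruct unweighted $n$-vertex trees of maximum degree $\Delta$ with $\frac12\Delta n\log_\Delta n+O(n\log n+\Delta n)$ expected queries, when all vertices can be queried. We borrow their view of leaves as strings and their idea of counting negative answers to equality tests. To get the exact constant, we combine it with the standard triangular criterion for independence of polynomials [11]. Our exponential lower bound hides one close pair, as does the usual quadratic bound for unbounded degree [6], [10].

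Several other ingredients have precedents. Returning a tree that contains the target clusters follows Balcan, Blum and Vempala [12]. Routing by a representative and a covering radius is familiar from metric trees [13]. We also use backwards analysis [14] and a pair-counting estimate for trees found in Naor and Tao [15, §5].

## III. DFS Orderings and Refinements

Let $T$ be a rooted tree whose leaves form the host set $X$, with $|X|=N\ge2$. Every interior node has between 2 and $\ell$ children, and $\ell$ is known. We identify a node of any tree with the set of hosts below it. The nodes of $T$ are *clusters*, and the children of a cluster are its *branches*. The tree is *full* if every interior node has exactly $\ell$ children. It is *balanced* if, in addition, all leaves have the same depth.

A probe returns one entry $s(a,b)=s(b,a)$ of a fixed real matrix. Answers are stored, so each pair is paid for once. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. The two conditions of [1] read as follows, for distinct hosts $a,b,z$.

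**Condition 1 (Monotonic):** If some cluster contains $a,b$ but not $z$, then $s(a,b)>s(a,z)$.

**Condition 2 ($\delta$-Margin, $\delta>0$):** Some cluster contains $a,b$ but not $z$ if and only if $s(a,b)>s(a,z)+\delta$.

Condition 1 survives the contraction of an interior edge, so even the whole matrix need not determine $T$. We therefore use the following goal.

**Definition 1:** A tree $B$ on $S\subseteq X$, with no one-child nodes, *refines* $T$ if $K\cap S$ is a node of $B$ for every cluster $K$ that meets $S$. A *DFS ordering* is an ordering of $X$ in which every cluster is an interval.

Traversing a refinement on $X$ gives a DFS ordering. Our algorithms find refinements, and our lower bounds hold even for finding a DFS ordering.

Write $[v]$ for the smallest cluster containing a set $v$, and $\deg v$ for the number of children of a node $v$. A branch is *occupied* if it meets $S$. Its *trace* is its intersection with $S$.

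**Proposition 1:** Let $B$ refine $T$ on $S$, and let $v$ be an interior node of $B$.

(a) Each child of $v$ is a union of traces of branches of $[v]$.

(b) The nodes $w$ with $[w]=[v]$ form a connected subtree. Their children outside this subtree are the traces of the occupied branches of $[v]$, and $\sum_w(\deg w-1)\le\ell-1$.

(c) If $S=X$ and $T$ is full, the clusters are exactly the nodes of $B$ of size $1\pmod{\ell-1}$.

*Proof:* The node $[v]\cap S$ is partitioned by at most $\ell$ traces, all of which are nodes of $B$. The nodes $w$ with $[w]=[v]$ are those inside $[v]\cap S$ and strictly above these traces. This gives (a) and (b). In a full tree, every cluster has size $1\pmod{\ell-1}$. Any other node of $B$ is a union of $j$ branches with $2\le j\le\ell-1$, so its size is $j\not\equiv1$. ∎

## IV. Logical Topology Discovery Using Pivots

Fix an order of the hosts. Call $(a,x)$ a *pivot pair* if $a$ is the earliest host in the union of the two branches of $[\{a,x\}]$ that contain $a$ and $x$. These pairs account for the leading term of both algorithms.

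**Proposition 2:** For a uniformly random order, the expected number of pivot pairs is at most $A$. If $T$ is balanced, the number is $A$ for every order.

*Proof:* See Appendix A. ∎

The *levels* of a set $Y$ around $a\in Y$ are the classes of hosts $y\in Y\setminus\{a\}$ with the same cluster $[\{a,y\}]$. Sorting by $s(a,y)$ puts the levels in order. If their boundaries can also be identified, a variant of the vantage-point recursion of [1] probes only pivot pairs.

> **Algorithm 1: PivotTopology$(Y)$**
>
> **Given:** A set $Y$ that is $X$ or a union of sibling clusters.
>
> **Main Body:**
> 1. Probe the earliest host $a$ of $Y$ against the rest of $Y$.
> 2. Find the levels $L_1,\dots,L_m$ around $a$, nearest first.
> 3. Recurse on each $L_i$.
>
> **Output:** The sets $\{a\}\cup L_1\cup\dots\cup L_i$ for $0\le i\le m$, and all sets returned recursively.

**Theorem 1:** Under the Monotonic Condition, a balanced tree can be recovered deterministically with at most $A$ probes. Under the $\delta$-Margin Condition with known $\delta$, a refinement of any $T$ can be found with at most $A$ expected probes.

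*Proof:* List $Y$ starting with $a$, in decreasing similarity to $a$. In a balanced tree, the level boundaries come after positions $1,\ell,\ell^2,\dots$. With a margin, they are the drops larger than $\delta$.

Each level is a union of sibling clusters. A cluster inside $Y$ either contains $a$ and is output, or lies in a single level. By induction the output is a refinement. For each probed pair $(a,y)$, the set $Y$ contains both relevant branches, so the pair is a pivot pair. Now apply Proposition 2, with a random order in the margin case. In the balanced case, Proposition 1(c) gives $T$. ∎

## V. Monotonic-Based Topology Estimation

Without balance or a margin, the level boundaries are invisible. We instead insert the hosts in random order into a refinement $B$ on the set $S$ of hosts seen so far. A new host descends as though every node of $B$ were genuine. Where it stops, we search a neighborhood large enough to include every branch of the true router. Nodes contradicted by the data are deleted, and these deletions help pay for the searches.

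The *anchor* $a_D$ of a node $D$ is its earliest host. We maintain two invariants: $B$ refines $T$, and $a_D$ has been probed against every other host of $D$. Define
$$\operatorname{in}(D)=\min_{y\in D\setminus\{a_D\}}s(a_D,y),\qquad \operatorname{out}(D)=\max\{s(a_D,z):z\in S\setminus D,\ (a_D,z)\text{ probed}\},$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Let $\lambda(v,w)$ be the sum of $\deg u-1$ over the interior nodes $u$ on the path from $v$ to $w$ in $B$, ends included.

For a new host $x$ we use three notions.

- $D$ *accepts* $x$ if $s(a_D,x)\ge\operatorname{in}(D)$. Leaves never accept.
- $D$ is *open* if $s(a_D,x)$ has been probed and exceeds both $\operatorname{out}(D)$ and every probed $s(z,x)$ with $z\in S\setminus D$.
- To *scan* $v$ is to probe $x$ against the anchors of all children of all nodes $w$ with $\lambda(v,w)\le\ell-1$.

> **Algorithm 2: ScanTopology$(X,\ell)$**
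>
> **Given:** The hosts in uniformly random order $x_1,\dots,x_N$, and the bound $\ell$.
>
> **Main Body:** Start with the one-leaf tree on $x_1$. For $x=x_2,\dots,x_N$:
> 1. Let $C$ be the root, and probe $(a_C,x)$.
> 2. Set $v=C$. Test the children of $v$ in the order of their anchors, and move $v$ to the first one that accepts $x$. Repeat until no child accepts.
> 3. If $v$ is a leaf, go to Step 5. Otherwise scan $v$.
> 4. If some open node lies in $C$ and does not contain $v$, replace $C$ by the largest such node and return to Step 2.
> 5. If $v$ accepts $x$, make $x$ a child of $v$ (a *join*). Otherwise insert a new node with children $v$ and $x$ (a *split*).
> 6. Probe $x$ against the anchors of its proper ancestors, and add $x$ to $S$. Delete every node $D$ that now has $\operatorname{out}(D)\ge\operatorname{in}(D)$, passing its children to its parent.
>
> **Output:** The tree $B$.

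Condition 1 gives four facts.

**(F1)** If $D$ accepts $x$, then $x\in[D]$. Otherwise every other host of $D$ would be more similar to $a_D$ than $x$ is.

**(F2)** If $s(a_D,x)>\operatorname{out}(D)$ and $D$ has parent $p$, then $x\in[p]$. Indeed, $a_D$ has been probed against some $z\in p\setminus D$: take $z=a_p$ if $a_p\ne a_D$, and any such $z$ otherwise. If $x\notin[p]$, then $s(a_D,z)>s(a_D,x)$.

**(F3)** Two disjoint nodes cannot both be open, so the open nodes form a chain. If a cluster $K$ contains $x$ and meets $S$, then $K\cap S$ is open once its anchor has been probed against $x$.

**(F4)** A scan of $v$ probes $x$ against the earliest host of every occupied branch of $[v]$, by Proposition 1(b).

The *home* of a host outside $S$ is the smallest cluster that contains it and meets $S$.

**Proposition 3:** Each insertion terminates and preserves the invariants. It probes $x$ against the earliest host of every occupied branch of its home $H$. Moreover, every value of $C$ meets $H$ and satisfies $s(a_C,x)>\operatorname{out}(C)$, and the final $v$ lies in $H$.

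*Proof:* The node $C$ shrinks on each return to Step 2, so the search terminates. The inequality holds at the root and at every open node. The root meets $H$. Consider a pass through Steps 2–4 in which $C$ meets $H$.

*Case 1: $x\notin[v]$.* By (F1), $v=C$. The cluster $H$ meets $[C]$ and is not contained in it, so $H\supseteq v$. By (F2), no proper descendant of $C$ is open, and the search ends.

*Case 2: $x$ lies in an unoccupied branch of $[v]$.* Then $H=[v]$. By (F3) and (F4), $H\cap S$ is an open node containing $v$. Any next value of $C$ therefore lies in $H$.

*Case 3: $x$ lies in an occupied branch $K$ of $[v]$.* Then $K\cap S$ is open and does not contain $v$. It contains $H\cap S$, so it meets $C$, and hence lies in $C$. The search continues, and the next $C$ contains $H\cap S$.

Thus $C$ always meets $H$. The last pass is in Case 1 or 2, so the final $v$ lies in $H$.

Next we check Step 5. Let $K$ be a cluster meeting $S$. If $x\in K$, then $K\supseteq H\supseteq v$, so $(K\cap S)\cup\{x\}$ becomes a node. If $x\notin K$, then the node $K\cap S$ does not receive $x$, by (F1) for a join and (F2) for a split. So $B$ still refines $T$. Step 6 restores the anchor invariant, and by Condition 1 it deletes no trace of a cluster.

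Finally, suppose $H$ has only one occupied branch. Its earliest host anchors an ancestor of $x$ and is probed in Step 6. Otherwise $[H\cap S]=H$. Take the last pass with $C\supseteq H\cap S$. It is not in Case 1, since $x\in[C]$, and it is not in Case 3, since it is the last such pass. So it scans a node with $[v]=H$, and (F4) applies. ∎

**Proposition 4:** Every pair probed by Algorithm 2 is a pivot pair or belongs to a scan.

*Proof:* Steps 1 and 6 probe $x$ against the anchor $a$ of one of its ancestors in a refinement on $S\cup\{x\}$. That ancestor contains the traces of both relevant branches of $[\{a,x\}]$. So $(a,x)$ is a pivot pair.

Now consider a descent in Step 2 that ends at $v$. The tests at $v$ belong to its scan. The first child of a node has the same anchor as the node. Hence every remaining probe uses the anchor of a rejecting child $D$ of some node $w$, where the descent went on to a later child $D'$.

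If $[w]=[v]$, this pair belongs to the scan of $v$. Otherwise $[v]$, which contains $x$ by (F1), lies in one branch of $[w]$. The trace of that branch lies in $D'$. By Proposition 1(a), $a_D$ is earliest in a different branch, and it precedes all of $D'$. So $(a_D,x)$ is a pivot pair. ∎

One scan can cost on the order of $2^\ell$ probes, and one insertion can make many scans. The main estimate is that their average cost is much smaller.

**Proposition 5:** The expected total cost of all scans is $O(2^{\ell/2}N)$.

*Proof:* See Appendix B. ∎

**Theorem 2:** Let $T$ have at most $\ell$ children per node, and assume the Monotonic Condition. Algorithm 2 always returns a refinement of $T$, and its expected number of probes is at most
$$\frac{\ell-1}{2}\,N\log_\ell N+O(2^{\ell/2}N).$$
If $T$ is known to be full, it is recovered exactly, whether or not it is balanced.

*Proof:* Combine Propositions 1–5. ∎

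## VI. Lower Bounds on Probing Complexity

In this section, an algorithm has *error $\varepsilon$* on a class if it outputs a DFS ordering with probability at least $1-\varepsilon$ on each instance of the class.

**Theorem 3:** Let $N=\ell^h$ with $h\ge2$. Consider balanced trees in which $s(a,b)$ is the depth of the lowest common ancestor, so that both conditions hold. Every algorithm with error $\varepsilon$ on this class needs, on some instance, an expected number of probes at least
$$\frac{\ell-1}{2}\,N\Big((1-\varepsilon)(h-1)-2\sqrt{h-1}\Big).$$

**Theorem 4:** Let $2\le\ell\le2\log_2N$. Consider all monotonic instances with at most $\ell$ children per node. Every algorithm with error $\varepsilon$ on this class needs, on some instance, an expected number of probes at least
$$(1-\varepsilon)\Big(A+\frac{2^{\ell/2}N}{128}\Big)-O(\ell^2N).$$

*Proofs:* See Appendices C and D. ∎

Let $Q(N,\ell)$ be the least worst-case expected number of probes of an algorithm that always returns a refinement on the class in Theorem 4.

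**Corollary 1:**

(a) For fixed $\ell$, $|Q(N,\ell)-A|/N$ is bounded.

(b) There is an absolute constant $\ell_0$ such that, for $\ell_0\le\ell\le2\log_2N$,
$$Q(N,\ell)=\frac{\ell-1}{2}N\log_\ell N+\Theta(2^{\ell/2}N).$$

(c) For large $N$ and $\ell\ge2\log_2N$, $Q(N,\ell)=\Theta(N^2)$.

*Proof:* Parts (a) and (b) follow from Theorems 2 and 4. For (c), apply Theorem 4 with the smaller degree bound $\lfloor2\log_2N\rfloor$, and note that there are only $\binom N2$ pairs. ∎

**Table I. Upper bounds on the number of probes**

| Method | Trees | Condition | Probes |
|---|---|---|---|
| Sequential [2] | balanced | margin | $\ell N\log_\ell N$ |
| [1, Thm. 2] | balanced | margin | $N((\frac{\ell+1}2-\frac1\ell)\log_\ell N+1)$ |
| [1, Thm. 3] | balanced | monotonic | $N((\ell+9)\log_2N+1)$ |
| Algorithm 1 | balanced | monotonic | $A$ |
| Algorithm 1 | at most $\ell$ children (refinement) | margin | $A$, expected |
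| Algorithm 2 | at most $\ell$ children (refinement) | monotonic | $A+O(2^{\ell/2}N)$, expected |

## VII. Conclusions / Future Work

For each fixed degree bound, monotone similarities give a refinement of the routing tree at the same leading cost as exact shared path lengths. On arbitrary trees, the inability to recognize ties adds a cost of order $2^{\ell/2}$ per host for large $\ell$, until the total becomes quadratic.

Two questions remain. Algorithm 2 is randomized, and we do not determine the deterministic complexity on arbitrary trees. Also, Theorem 4 uses nodes of different degrees, so the exponential term may be reducible when the tree is known to be full.

## VIII. Appendix

### A. Proof of Proposition 2

Consider a cluster with branch sizes $n_1,\dots,n_d$ and total size $n$. Branches $i$ and $j$ contribute $n_j$ pivot pairs if the earliest host of their union is in branch $i$, and $n_i$ otherwise. In a balanced tree this totals $(\ell-1)n/2$ per cluster, and hence $A$ overall.

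In general the expected contribution is $F=\sum_{i<j}2n_in_j/(n_i+n_j)$. Put $c=(\ell-1)/(2\ln\ell)$. By concavity,
$$c\ln q\ge (q-1)/2\qquad(1\le q\le\ell).\tag{1}$$
View $G=c\,(n\ln n-\sum_i n_i\ln n_i)-F$ as a function of positive real $n_i$. If $n_i$ is a largest coordinate, then $q=n/n_i\le\ell$, and
$$\frac{\partial G}{\partial n_i}=c\ln q-\sum_{j\ne i}\frac{2n_j^2}{(n_i+n_j)^2}\ge c\ln q-\sum_{j\ne i}\frac{n_j}{2n_i}=c\ln q-\frac{q-1}2\ge0 .$$
Lower the largest coordinates together until all coordinates are equal. This does not increase $G$, and at the end $G=n(c\ln d-(d-1)/2)\ge0$ by (1). Hence $F\le c(n\ln n-\sum_i n_i\ln n_i)$. Summed over the clusters, this telescopes to $cN\ln N=A$. ∎

### B. Proof of Proposition 5

Let $B_n$ be the tree on $S_n=\{x_1,\dots,x_n\}$ after Step 6. It has fewer than $2n$ nodes. For a node $D$, define
$$Z_n(D)=\{y\notin S_n:\ \text{the home of }y\text{ meets }D,\ \ \operatorname{out}(D)<s(a_D,y)<\operatorname{in}(D)\}.$$
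We say that $x_{n+1}$ *hits* $D$ if it lies in $Z_n(D)$. By Proposition 3, if a pass ends at a node $v$ that does not accept $x$, then $v=C$ and $x$ hits $v$. In particular, a split above $v$ is a hit on $v$.

Lemmas 1–3 show that hits are spread over the tree. Lemma 4 deduces that their neighborhoods are small on average. We then charge every scan to these neighborhoods.

**Lemma 1:** Let $x=x_{n+1}$. Each node $D'\ne\{x\}$ of $B_{n+1}$ equals $D$ or $D\cup\{x\}$ for a node $D$ of $B_n$, and $Z_{n+1}(D')\subseteq Z_n(D)$. Both $D$ and $D\cup\{x\}$ can occur only if $x$ hits $D$. If $x$ hits $D$, then, for whichever of these nodes occur,
$$s(a_D,y)>s(a_D,x)\ \text{ on }Z_{n+1}(D),\qquad s(a_D,y)<s(a_D,x)\ \text{ on }Z_{n+1}(D\cup\{x\}).$$

*Proof:* The nodes $D$ and $D'$ have the same anchor, and the interval $(\operatorname{out},\operatorname{in})$ can only shrink. Suppose the old home $K$ of $y$ misses $D$. Then the nodes $K\cap S_{n+1}$ and $D'$ are not nested, so they are disjoint. The new home of $y$ lies in $K$ and so misses $D'$. This proves the inclusion. Both nodes occur only after a split above $D$, which is a hit.

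The last claim follows once we know that a hit causes $(a_D,x)$ to be probed. Let $H$ be the home of $x$. If $H\cap S_n\subseteq D$, then $D\cup\{x\}$ is a node after Step 5, and Step 6 probes the pair. Otherwise $H$ contains the parent $p$ of $D$, and (F2) gives $H=[p]$. Then $a_D$ is earliest in a branch of $H$, and Proposition 3 applies. ∎

**Lemma 2:** $\mathbb E\,|Z_{n+1}(\{x_{n+1}\})|^3=O(N^3/n^3)$.

*Proof:* Write $x=x_{n+1}$, $Z=Z_{n+1}(\{x\})$ and $z=|Z|$. We have $z^3\le8+5z(z-1)(z-2)$. So we may assume $n+4\le N$, and it suffices to show that $x_{n+2},x_{n+3},x_{n+4}$ all lie in $Z$ with probability $O(n^{-3})$.

Suppose they do. Put $U=S_{n+4}$ and $Y=U\setminus S_n$, and let $K$ be the home of $x$ with respect to $S_n$. By Proposition 3, each branch of $K$ that meets $S_n$ contains a host $w\in S_n$ with
$$s(x,w)<s(x,y)\quad\text{for all }y\in Y\setminus\{x\}.\tag{2}$$
Condition 1 then gives $Y\subseteq K$. No branch of $K$ meets both $Y$ and $S_n$. For the branch of $x$, this is the definition of home. For the others, it holds because the home of each $y\in Z$ with respect to $S_{n+1}$ contains $x$.

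Condition on the set $U$, and count the ordered quadruples $(x_{n+1},\dots,x_{n+4})$ for which such a $K$ exists. There are $n+4$ choices of $x$. In the tree induced by $T$ on $U$, the node $K\cap U$ is an ancestor of $x$ whose child containing $x$ has at most four hosts. This leaves at most four choices of $K$.

Given $x$ and $K$, list $K\cap U$ branch by branch. Put the branch of $x$ first, and order the others by decreasing minimum of $s(x,\cdot)$ over their hosts in $U$. By (2), $Y$ consists of the first four hosts. So at most $24(n+4)$ of the $(n+4)(n+3)(n+2)(n+1)$ equally likely quadruples qualify. ∎

**Lemma 3:** Let $\Phi_n=\mathbb E\sum_D|Z_n(D)|^3$. Then $\Phi_n=O(N^3/n^2)$. For $N/2\le n<N$, also $\Phi_n=O(\sqrt{N(N-n)})$.

*Proof:* Given the past, a node with $|Z_n(D)|=z$ is hit with probability $z/(N-n)$, by a uniform element of $Z_n(D)$. By Lemma 1, a hit replaces its contribution $z^3$ by an expected amount at most
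$$\frac1z\sum_{i=0}^{z-1}\big(i^3+(z-1-i)^3\big)\le \frac{z^3}{2}.$$
Ties only reduce this amount. Without a hit, the contribution does not grow. Adding the new leaf by Lemma 2 gives
$$\Phi_{n+1}\le\Phi_n-\frac{1}{2(N-n)}\,\mathbb E\sum_D|Z_n(D)|^4+O(N^3/n^3).\tag{3}$$

Use $z^4\ge\theta z^3-\theta^4$ with $\theta=6N/n$, and $N-n\le N$. Then (3) becomes
$$\Phi_{n+1}\le(1-3/n)\Phi_n+O(N^3/n^3).$$
The first bound is trivial for $n\le3$. It follows for larger $n$ by induction, since $(n+1)^{-2}\ge(1-2/n)n^{-2}$.

For $n\ge N/2$, put $m=N-n$. Use $z^4\ge z^3$ and $1-\frac1{2m}\le\sqrt{m/(m+1)}$ in (3) to get
$$\frac{\Phi_{n+1}}{\sqrt m}\le\frac{\Phi_n}{\sqrt{m+1}}+O(m^{-1/2}).$$
Summing from $n=\lceil N/2\rceil$, where $\Phi_n=O(N)$, gives the second bound. ∎

Let each interior node $w$ hold $\deg w-1$ *tokens*, so that $\lambda$ counts the tokens on a path. Let $b_r(D)$ be the number of tokens in nodes $w$ with $\lambda(D,w)\le r$ or $\lambda(p,w)\le r$, where $p$ is the parent of $D$ if it has one. Define
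$$W_r=\sum_{n<N}\ \sum_{D\text{ hit by }x_{n+1}}b_r(D),$$
with $b_r$ evaluated in $B_n$.

**Lemma 4:** $\mathbb E\,W_r=O(2^{r/2}N)$.

*Proof:* We first show that every nonempty set $E$ of nodes of $B_n$ satisfies
$$\sum_{D\in E}b_r(D)=O\big(2^{r/2}\sqrt{n|E|}\big).\tag{4}$$
This is the pair-counting estimate of [15], and we include a proof. Replace each interior node by a binary tree whose interior vertices are its tokens. Represent each $D$ by its top vertex. The result is a binary tree with fewer than $2n$ vertices, in which the tokens counted by $b_r(D)$ are within distance $r$ of $D$.

Classify the paths from $E$ by their numbers $i$ of upward steps and $j$ of downward steps, with $i+j\le r$. A given start has at most $2^j$ such paths, and a given end has at most $2^i$. With $g=\log_2(2n/|E|)$, the number of paths is therefore at most
$$|E|\sum_{\substack{i+j\le r\\ j-i\le g}}2^j+2n\sum_{\substack{i+j\le r\\ j-i>g}}2^i=O\big(|E|\,2^{(r+g)/2}+n\,2^{(r-g)/2}\big).$$
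Indeed, in the first sum each $j$ occurs at most $r+g-2j+1$ times, and the second sum is symmetric. This proves (4).

Apply (4) to the sets $\{D:|Z_n(D)|\ge k\}$ for $k\ge1$. By Jensen's inequality, insertion $n+1$ contributes to $\mathbb E\,W_r$ at most a constant times
$$\frac{2^{r/2}\sqrt n}{N-n}\sum_{k\ge1}\sqrt{\min\{2n,\ \Phi_n/k^3\}}.$$
For $n\le N/2$, split the sum at $k=N/n$. By Lemma 3 the sum is $O(N/\sqrt n)$, so the contribution is $O(2^{r/2})$. For $n>N/2$, Lemma 3 bounds the contribution by $O(2^{r/2}(N/(N-n))^{3/4})$. Both ranges sum to $O(2^{r/2}N)$. ∎

We now follow individual tokens. Each node keeps its tokens in a list.

- A split creates a node with one token, called a *founder*.
- A join appends a new token to the node's list. This token belongs to the *family* of the first token in the list, which is always a founder. Each founder belongs to its own family.
- A deletion appends the node's list to its parent's list.

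A family always stays in one node, so it has at most $\ell-1$ tokens. For tokens $t,t'$, let $\lambda(t,t')$ be the value of $\lambda$ between their nodes. None of the three operations decreases it. Call $(t,t')$ *near* if $\lambda(t,t')\le\ell-1$ in some $B_n$. Let $P$ be the number of ordered near pairs, allowing $t=t'$.

**Lemma 5:** $\mathbb E\,P=O(2^{\ell/2}N)$.

*Proof:* At most $\ell N$ pairs lie within a family. Consider a near pair $(t,t')$ with different founders $f,g$, where $g$ is the younger. Let $t^*=t$ if $t$ is older than $g$, and let $t^*=f$ otherwise. Let $r$ be the value of $\lambda(g,t^*)$ just after the split that creates $g$.

Every later addition to either family increases $\lambda(g,t^*)$ by one. Once $t$ and $t'$ both exist, this quantity equals $\lambda(t,t')$. So at most $\ell-1-r$ additions have occurred when the pair is near. Thus $t'$ is $g$ or one of the first $\ell-1-r$ later additions to its family. Likewise, $t$ is $t^*$ or one of the first $\ell-1-r$ additions to its family after $g$ is created. Hence at most $(\ell-r)^2$ pairs lead to a given $(g,t^*)$.

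If $g$ is created by a split above $v$, then $v$ is hit, and at most $b_r(v)$ older tokens $t^*$ have this value of $r$. Therefore
$$P\le\ell N+2\sum_{r=1}^{\ell-1}(\ell-r)^2\,W_r .$$
Apply Lemma 4 and the convergence of $\sum_j j^22^{-j/2}$. ∎

*Proof of Proposition 5:* No node is scanned twice in one insertion, since later values of $C$ do not contain it. A scan of $v$ costs at most twice the number of tokens in nodes $w$ with $\lambda(v,w)\le\ell-1$. We claim that each scanned $v$ satisfies one of the following:

1. $x$ hits $v$ or a child of $v$;
2. $v$ is deleted or gains tokens during this insertion.

If $v$ does not accept $x$, it is hit. So suppose it accepts. If $x$ is not placed below $v$, the updated values satisfy $\operatorname{out}(v)\ge s(a_v,x)\ge\operatorname{in}(v)$, and $v$ is deleted. If $x$ joins $v$, then $v$ gains a token.

Otherwise the search ends inside a child $D$ of $v$. This child rejected $x$, and it meets the home of $x$ by Proposition 3. If $s(a_D,x)>\operatorname{out}(D)$, then $D$ is hit. If not, Step 6 deletes $D\cup\{x\}$, so $v$ gains tokens or is itself deleted. This proves the claim.

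Scans of the first kind cost at most $4W_{\ell-1}$ in total. For a scan of the second kind, charge the first token of $v$ if $v$ is deleted, and its last token otherwise. The charged token is never again first, or never again last, respectively. So each token is charged at most twice. Each charge is at most twice the number of tokens near it, so these scans cost at most $4P$. Lemmas 4 and 5 finish the proof. ∎

### C. Proof of Theorem 3

We use a lemma about an unknown vector $c\in\{0,\dots,\ell-1\}^V$, where $V$ is the number of coordinates. A *test* is a list of coordinate pairs $(i_1,j_1),(i_2,j_2),\dots$. Its answer is the least $d$ with $c_{i_d}\ne c_{j_d}$, or $\infty$ if there is none. The *cost* of a run is its number of finite answers.

**Lemma 6:** Let $c$ be uniform on a set $\Omega$. Suppose a deterministic procedure using tests succeeds on a fraction $\alpha$ of $\Omega$, and at most $R\ge1$ successful inputs share a transcript. If $\Delta\ge1+\ln(R\ell^V/|\Omega|)$, then the expected cost is at least
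$$\frac{\ell-1}2\big(\alpha V-\sqrt{2V\Delta}\big).$$

*Proof:* For a transcript $\tau$, let $f_\tau$ be the product, over its finite answers $d$, of the corresponding differences $c_{i_d}-c_{j_d}$. This polynomial has degree equal to the cost $q_\tau$, and it is nonzero on inputs with transcript $\tau$.

Suppose $\tau'$ is lexicographically larger than $\tau$. At the first test where they differ, the factor contributed by $\tau$ vanishes on every input with transcript $\tau'$. By triangularity, the $f_\tau$ are linearly independent functions on the grid.

On the grid, polynomials of degree at most $q$ are spanned by monomials of degree at most $q$ with all exponents below $\ell$. So for every $q$, there are no more transcripts of cost at most $q$ than there are such monomials. For $\theta>0$ this gives
$$\sum_\tau e^{-\theta q_\tau}\le\Big(\sum_{j=0}^{\ell-1}e^{-\theta j}\Big)^V\le\ell^V\exp\Big(-\frac{\theta V(\ell-1)}2+\frac{\theta^2V(\ell-1)^2}8\Big),$$
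where the last step is Hoeffding's lemma.

Assume $\alpha>0$. Given success, each transcript has probability at most $R/(\alpha|\Omega|)$. Jensen's inequality and optimization over $\theta$ give
$$\mathbb E[\text{cost}\mid\text{success}]\ge\frac{\ell-1}2\Big(V-\sqrt{2V(\Delta-1+\ln(1/\alpha))}\Big).$$
Multiply by $\alpha$ and use $\alpha^2\ln(1/\alpha)\le1$. ∎

To prove Theorem 3, give each host an address of $h-1$ digits in base $\ell$. Let $\Omega$ consist of the assignments that use each address exactly $\ell$ times. Each assignment defines a balanced tree, and $s$ is the length of the common prefix. So a probe is a test. Here $V=N(h-1)$ and
$$|\Omega|=N!/(\ell!)^{N/\ell}\ge\ell^Ve^{-N}.$$

A DFS ordering determines a balanced tree. The addresses are then determined by labeling the children of the $(N/\ell-1)/(\ell-1)$ nodes of depth less than $h-1$. Since $\ell!\le\ell^{\ell-1}$, we may take $R=\ell^{N/\ell}\le e^{N/2}$ and $\Delta=2N$. Apply Lemma 6 for each setting of the algorithm's coins. The average of $\alpha$ is at least $1-\varepsilon$, which gives the bound. ∎

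### D. Proof of Theorem 4

Put
$$k=\lceil\ell/2\rceil,\qquad h=\max\{0,\ \lfloor\log_\ell(N/2^k)\rfloor-1\}.$$
Give each host an independent address made of $h$ uniform base-$\ell$ digits followed by infinitely many uniform bits. The addresses are almost surely distinct. Let the clusters be the nonempty sets of all hosts with a given prefix, and let $s$ be the length of the common prefix. This is a monotonic instance with at most $\ell$ children per node. We count two disjoint kinds of probes on it.

*Probes with answer below $h$.* Fix $1\le d\le h$. Condition on the coins and on all digits except the $d$-th digit of each host. A probe whose hosts differ before position $d$ has a known answer. Any other probe is equivalent to a test of one coordinate pair, and it has positive cost exactly when $s=d-1$.

Let $M=\ell^d$ and $\rho=N/M\ge\ell^{h+1-d}$. Given a correct DFS ordering, the unknown digits are determined by the sizes of the $M$ prefix classes, together with an order on the $\ell$ extensions of each prefix of length $d-1$. Hence we may take
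$$R=\ell^M\binom{N+M}{M}\le(2e\rho^2)^M.$$
Lemma 6 applies with $V=N$, the whole grid as $\Omega$, and $\Delta=O(N\rho^{-2/3})$. After averaging, the expected number of answers equal to $d-1$ is at least
$$(1-\varepsilon)\frac{\ell-1}2N-O(\ell N\rho^{-1/3}).$$
The error terms sum over $d$ to $O(\ell N)$, and $h\ge\log_\ell N-k-2$. So the expected number of answers below $h$ is at least
$$(1-\varepsilon)A-O(\ell^2N).\tag{5}$$

*Probes with answer at least $h$.* Since $\ell\le2\log_2N$, we have $\ell^h2^k\le2N$. Choose $j\ge0$ so that $M'=\ell^h2^j$ satisfies $4N\le M'2^k<8N$. Call $\{x,y\}$ *exposed* if the two hosts share their first $h+j$ digits, and each is the only host with its first $h+j+k$ digits. A pair is exposed with probability at least
$$\frac1{M'}\,(1-2^{-k})\Big(1-\frac{2N}{M'2^k}\Big)\ge\frac{2^k}{32N}.$$
So the expected number of exposed pairs is at least $2^{\ell/2}N/128$.

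Fix the instance and an exposed pair $\{x,y\}$. Define $s'$ by raising $s(x,y)$ above all other entries. Define $T'$ by deleting every nonsingleton cluster that contains exactly one of $x,y$, and adding the cluster $\{x,y\}$.

At most $k-1$ subtrees hang off each of the two paths from $[\{x,y\}]$ down to $x$ and $y$. So that node has at most $2k-1\le\ell$ children in $T'$, unless it equals $\{x,y\}$ and nothing changes. Every retained nonsingleton cluster contains both hosts or neither, so $s'$ is monotonic for $T'$. Thus $(T',s')$ is a valid instance, and every DFS ordering of it makes $x,y$ adjacent.

The runs on $s$ and $s'$ coincide unless $(x,y)$ is probed. So on the original instance,
$$\Pr[(x,y)\text{ is probed}]+\Pr[x,y\text{ are adjacent in the output}]\ge1-\varepsilon.$$
An ordering has only $N-1$ adjacent pairs. Summing over the exposed pairs and averaging over the instance, the expected number of exposed pairs probed is at least
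$$(1-\varepsilon)\,2^{\ell/2}N/128-N.\tag{6}$$
All of these probes have answer at least $h$. Adding (5) and (6) proves the theorem. ∎
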